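\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\diag}{\operatorname{diag}}

\title{Nested-Saturation MPC: Which Separable Costs Give Global Trajectory Tracking for a Quadrotor UAV with Rotor Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies model predictive control (MPC) of the full rigid-body quadrotor model, with bounded unidirectional rotor thrusts, a fixed horizon, and no terminal cost or constraint. The stage cost is quadratic in the attitude, input and inertia-weighted angular velocity errors. Its position and velocity terms range over a class containing the quadratic, Huber and log-cosh penalties. We determine which of these costs give global tracking of a bounded, strictly feasible reference, for a vehicle whose thrust axis is its major axis of inertia. With linear drag, the position term must be the integral of a saturation function. Without drag, so must the velocity term. When this holds, every sufficiently long horizon gives uniform global asymptotic stability, provided that the position saturation level is small enough for that horizon. When it does not, as for the quadratic cost, every horizon leaves an open set of states from which the controller stops all rotors and the vehicle falls forever. Sufficiency follows from an MPC counterpart of Teel's nested saturation theorem, which we prove for a class of nonlinear feedforward cascades. The results concern sampled-data MPC with measurable inputs and globally optimal solutions.
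\end{abstract}

\section{Introduction}
Global tracking controllers for quadrotor unmanned aerial vehicles (UAVs) are usually cascades of a position loop and a hybrid attitude loop \cite{casau}, and recent designs of this kind respect separate bounds on thrust and torque \cite{martins}. Model predictive control (MPC) has been placed in the position loop of such cascades, with almost global guarantees in \cite{andrien,izadi}. Yang, Wang and Tayebi \cite{yang} obtained uniform semi-global asymptotic stability with a stage cost containing the integral of a saturation function. Their scheme is convex and works for any horizon. However, it relies on drag, leaves the torque unconstrained, and uses a conservative part of the thrust range. On a vehicle, thrust and torque come from the same four bounded rotors. This is a main reason for applying nonlinear MPC to the full model (see, for instance, \cite{nan}).

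Stability of MPC without terminal conditions is normally derived from cost controllability, which bounds the value function by a constant multiple of the stage cost \cite{grimm,grune,reble,coron}. With bounded rotors, the time needed to remove an error grows with its size, so no such constant exists globally. The certified horizon then depends on the initial state. The region of attraction can be enlarged by weighting the tail of the cost \cite{perez}, and reachability requirements can be relaxed through a special terminal cost \cite{alamir}. For neutrally stable linear plants, a global control Lyapunov function can serve as terminal cost \cite{jadbabaie}. Closest in spirit to the present work, Gros, Diehl and Zanon \cite{grosdiehl,groszanon} proposed Huber penalties on integrator states to moderate the response of nonlinear MPC to large deviations, and gave conditions for nominal stability. To our knowledge, it has remained open whether such penalties give global stability of the full quadrotor with one fixed horizon, and whether they are needed for it.

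In this paper, both questions are answered for a class of separable costs. We first replace global cost controllability by the ability to lower the stage cost in bounded time, by an amount comparable to the transient overshoot (Theorem~\ref{thm_dec}). We then show, for a class of feedforward cascades, that appending integrators preserves global stability if they are penalized by integrals of saturations with well separated levels (Theorem~\ref{thm_nest}). The separation of levels is Teel's idea \cite{teel92,teel96}, moved here from the feedback law into the cost. For the quadrotor, this gives uniform global tracking of strictly feasible references under the exact rotor limits, without an inner loop and without requiring drag (Theorem~\ref{thm_suf}). Finally, for bounded references and a thrust axis of largest inertia, we prove that the saturations cannot be removed, whatever the horizon (Theorems~\ref{thm_nec} and~\ref{thm_main}). Thus the type of penalty that serves in \cite{yang} to fit a quadratic terminal cost becomes necessary once a single optimizer commands the rotors.

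\section{Preliminaries}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|x\|_P^2=x\T Px$, and $(a)_+=\max\{a,0\}$. The standard basis of $\R^3$ is $e_1,e_2,e_3$. The matrix $x^\times$ is defined by $x^\times y=x\times y$, and $\mathrm{vec}(x^\times)=x$. The letters $C$ and $c$ stand for positive constants that may change from line to line.

A \emph{slope function} is a nonzero, odd, nondecreasing, globally Lipschitz map $\sigma:\R\to\R$ that is concave on $[0,\infty)$. A bounded slope function is called a \emph{saturation}. Given a \emph{level} $\Delta>0$, the penalty of a vector $z$ with components $z_a$ is
\[
\Psi^\sigma_\Delta(z)=\sum_a\int_0^{z_a}\Delta\,\sigma(s/\Delta)\,ds=\Delta^2\Psi_1^\sigma(z/\Delta).
\]
A linear $\sigma$ gives the quadratic penalty, a clipped linear $\sigma$ gives the Huber penalty, and $\sigma=\tanh$ gives the log-cosh penalty of \cite{yang}.

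\begin{lem}\label{lem_psi}
Let $\Psi=\Psi^\sigma_\Delta$. Then $\sigma(1)>0$ and, with constants independent of $\Delta$:
\begin{enumerate}
\item $c\min\{\|z\|^2,\Delta\|z\|\}\le\Psi(z)\le C\|z\|^2$, $\ \|\nabla\Psi\|^2\le C\Psi$, and $z\T\nabla\Psi(z)\le2\Psi(z)$;
\item if $|z_a|\ge2\Delta$, moving $z_a$ by $\Delta$ towards zero lowers $\Psi$ by at least $\sigma(1)\Delta^2$;
\item if $\sigma$ is a saturation, then $\|\nabla\Psi\|\le C\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{apx_psi}.
\end{proof}

\subsection{MPC without Terminal Conditions}
Consider a system $\dot x=F(t,x,u)$, $u\in U$, and write $y=(t,x)$. An input is a measurable $U$-valued function, and every input is assumed to generate a unique forward complete solution. The stage cost $\ell(y,u)$ comes with an error measure $L(y)$ such that $0\le L\le\ell$. Along solutions, $\ell$ is locally integrable and $L$ is locally absolutely continuous. Let $J_s(y,u)$ be the integral of $\ell$ over $[t,t+s]$ along the solution from $y$, and let $V_s(y)=\inf_uJ_s(y,u)$.

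Fix a sampling period $h>0$ and a horizon $H>h$. A \emph{$\xi$-plan} from $y$ is an input with $J_H(y,u)\le V_H(y)+\xi$. At each time $t_k=t_0+kh$, the controller selects any $0$-plan from the current state and applies it on $[t_k,t_{k+1})$.

The closed loop is \emph{uniformly globally asymptotically stable} (UGAS) if, for some $\beta\in\mathcal{KL}$, one has $L(t)\le\beta(L(t_0),t-t_0)$ for all initial times, initial states and selections. It is \emph{locally exponentially stable} (LES) if $L(t)\le Ce^{-c(t-t_0)}L(t_0)$ whenever $L(t_0)\le c$.

\section{Problem Formulation}
We use the rigid-body model of \cite{yang}, in which $e_3$ points downward:
\begin{equation}\label{eqn_model}
\dot p=v,\qquad \dot v=ge_3-TRe_3-Dv,\qquad \dot R=R\omega^\times,\qquad I_b\dot\omega=-\omega\times I_b\omega+\tau .
\end{equation}
Here $p,v,\omega\in\R^3$, $R\in\SO(3)$, $g>0$, $I_b\succ0$, and $D=\diag(d_1,d_2,d_3)\succeq0$. The drag may be zero. The mass-normalized thrust and the torque are produced by four rotors:
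\[
u=(T,\tau)\in U=\Gamma\,[0,f_{\max}]^4 .
\]
The matrix $\Gamma$ is invertible, its first row is a positive multiple of $(1,1,1,1)$, and equal rotor thrusts give zero torque. Hence $U$ is compact and convex, $0\in U$, and $\|u\|\le CT$ on $U$. Moreover, there are $T_0,\tau_0>0$ such that $(T_0,\tau)\in U$ whenever $\|\tau\|\le\tau_0$.

\begin{assum}[Strict feasibility]\label{as_ref}
The reference $(p_r,v_r,R_r,\omega_r)$ solves \eqref{eqn_model} for $t\ge0$ with a measurable input $u_r=(T_r,\tau_r)$. The function $\omega_r$ is bounded, and for some $\epsilon_r>0$ the ball of radius $\epsilon_r$ about $u_r(t)$ lies in $U$ for all $t$.
\end{assum}

The attitude $R_r$ is unrestricted, so flips are allowed. Let $\tilde p=p-p_r$, $\tilde v=v-v_r$, $\tilde\omega=\omega-\omega_r$ and $\tilde x=(\tilde p,\tilde v,R-R_r,\tilde\omega)$. For slope functions $\sigma_p,\sigma_v$, a level $\Delta>0$, and arbitrary weights $q_R,q_\omega,q_u>0$, define
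\begin{equation}\label{eqn_cost}
L=\Psi^{\sigma_p}_\Delta(\tilde p)+\Psi_1^{\sigma_v}(\tilde v)+q_R\|R-R_r\|^2+q_\omega\|\tilde\omega\|_{I_b}^2,\qquad \ell=L+q_u\|u-u_r\|^2 .
\end{equation}
By Lemma~\ref{lem_psi}, UGAS and LES in terms of $L$ are equivalent to the usual notions in terms of $\|\tilde x\|$. Optimal plans exist by weak compactness, since \eqref{eqn_model} is affine in $u$, $U$ is compact and convex, and $\ell$ is convex in $u$.

\begin{prob}\label{prob}
Determine the pairs $(\sigma_p,\sigma_v)$ for which some horizon $H$ and level $\Delta$, both independent of the initial state, make the closed loop UGAS.
\end{prob}

\section{Control System Design}
This section treats general systems. We return to the quadrotor in Section~\ref{sec_quad}.

\subsection{Value Function Decrease without Global Cost Controllability}
Cost controllability will be required only for small errors. For large errors we ask for a maneuver of bounded duration whose gain and overshoot are measured by the same function $m$.

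\begin{assum}\label{as_desc}
There are a set $G$ of pairs $y$, constants $C_0,c_0,r>0$ and $\theta\ge1$, and a function $m$ with $1\le m\le C_0(1+L)$ on $G$, such that for every $y\in G$:
\begin{enumerate}
\item if $L(y)\le r$, then $V_s(y)\le C_0L(y)$ for all $s>0$;
\item if $L(y)>r$, some input keeps $\ell\le L(y)+C_0m(y)$ until it reaches, after a time in $[1,\theta]$, a point $y'\in G$ with
\[
L(y')\le L(y)-c_0m(y),\qquad m(y')\le m(y)+C_0 .
\]
\end{enumerate}
\end{assum}

The ratio $V_s/L$ need not be bounded under this assumption. We work instead with the \emph{mean excess}
\[
E_s(y)=\frac{V_s(y)}{s}-L(y).
\]

\begin{lem}\label{lem_exc}
Under Assumption~\ref{as_desc}, there are $C,c,s_0>0$, depending only on $C_0,c_0,r,\theta$, such that on $G$:
\begin{enumerate}
\item $V_s\le C(1+L)L$ for all $s>0$;
\item $E_s\le Cm/s$ for all $s>0$;
\item $E_s\le C/s-c\min\{(L-r)_+,\,m+s\}$ for all $s\ge s_0$.
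\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{apx_exc}.
\end{proof}

Along a plan, let $y_s$ be the point at which $s$ units of time remain. Thus $y_H$ is the current point and $y_{H-h}$ is the next one.

\begin{thm}\label{thm_dec}
Under Assumption~\ref{as_desc}, there are $H^*\ge\max\{1,2h\}$ and $\lambda\in(0,1)$, depending only on $h,C_0,c_0,r,\theta$, with the following property. Let $H\ge H^*$ and $0\le\xi\le1$. If a $\xi$-plan stays in $G$ and satisfies
\begin{equation}\label{eqn_plan}
|\dot L|\le C_0\ell\ \text{ a.e.},\qquad m(y_{s'})\le C_0\big(m(y_s)+s^3\big)\quad(0\le s'\le s\le H),
\end{equation}
then
\[
V_H(y_{H-h})\le V_H(y_H)-\lambda\min\{1,V_H(y_H)\}+2\xi .
\]
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{apx_dec}.
\end{proof}

\subsection{Nested Saturations in the Stage Cost}
Consider a base system with costs $\ell_0$ and $L_0$, to which $n\ge0$ vector integrators are appended:
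\begin{equation}\label{eqn_casc}
\dot x=F(t,x,u),\qquad \dot z_j=\varphi_j(t,x,z_1,\dots,z_{j-1},u),\quad j=1,\dots,n .
\end{equation}
Write $z=(z_1,\dots,z_n)$.

\begin{assum}\label{as_casc}
The cascade \eqref{eqn_casc} has the following properties.
\begin{enumerate}
\item The base system satisfies Assumption~\ref{as_desc}, with $G$ the set of all pairs $(t,x)$. Along all its solutions, $\ell_0\le L_0+C$, $|\dot L_0|\le C\ell_0$, and $m(t')\le m(t)+C(1+t'-t)$ for $t'\ge t$.
\item One has $\|\varphi_j\|\le C\big(\sqrt{\ell_0}+\ell_0+\sum_{i<j}\|z_i\|\big)$. For each $H$, the $z$-components of any two solutions with the same initial time and state differ, during time $H$, by at most a constant depending only on $H$.
\item There are $\rho_0>0$ and $\theta\ge1$ such that, if $L_0(t)+\|z(t)\|^2\le\rho_0$, some input gives $\ell_0+\|z\|^2\le C(L_0(t)+\|z(t)\|^2)$ on $[t,t+\theta]$ and $\ell_0+\|z\|^2=0$ afterwards.
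\end{enumerate}
\end{assum}

Given saturations $\sigma_j$ and levels $\Delta_j>0$, set $\Psi_j=\Psi_{\Delta_j}^{\sigma_j}$ and
\[
\ell_j=\ell_0+\sum_{i\le j}\Psi_i(z_i),\qquad L_j=L_0+\sum_{i\le j}\Psi_i(z_i).
\]

\begin{thm}\label{thm_nest}
Let Assumption~\ref{as_casc} hold, let $\sigma_1,\dots,\sigma_n$ be saturations, and suppose that optimal plans exist. For every $h>0$ there is $H^*$ with the following property. For each $H\ge H^*$ there is $\varepsilon\in(0,1]$ such that MPC of \eqref{eqn_casc} with stage cost $\ell_n$ is UGAS and LES whenever
\begin{equation}\label{eqn_levels}
\Delta_j\le\varepsilon\Delta_{j-1}^2\quad(j=1,\dots,n),\qquad\Delta_0:=1 .
\end{equation}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{apx_nest}.
\end{proof}

The controller solves a single optimization problem, and the hierarchy appears only in the analysis. A saturated penalty can change the difference between the costs of two inputs by only a bounded amount, however large its argument is. An optimal plan is therefore nearly optimal for each truncated cost $\ell_j$, and the layers settle one after another.

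\begin{rem}
Theorem~\ref{thm_nest} covers the chain $\dot z_1=u$, $\dot z_j=z_{j-1}$, $|u|\le1$, of any length: take a trivial base with $L_0=0$, $\ell_0=u^2$ and $m=1$. With Huber penalties, the problem is convex and separable in the original coordinates. Near the origin, its state cost can be any prescribed positive definite diagonal quadratic form.
\end{rem}

\section{Stability of the Overall Quadrotor System}\label{sec_quad}
\subsection{Sufficiency of Saturated Penalties}
The translational error $\zeta=(\tilde p,\tilde v)$ obeys
\begin{equation}\label{eqn_zeta}
\dot\zeta=A\zeta+B\mu,\qquad A=\begin{bmatrix}0&I_3\\0&-D\end{bmatrix},\quad B=\begin{bmatrix}0\\I_3\end{bmatrix},\quad \mu=T_rR_re_3-TRe_3 .
\end{equation}
Let $w=\|\tilde\omega\|_{I_b}$. The rotational variables satisfy
\begin{equation}\label{eqn_rot}
\begin{gathered}
\tfrac{d}{dt}\|\omega\|_{I_b}^2=2\omega\T\tau,\qquad
\tfrac{d}{dt}w^2=2\tilde\omega\T(\tau-\tau_r-\omega_r\times I_b\tilde\omega),\\
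\tfrac{d}{dt}(R-R_r)=R\tilde\omega^\times+(R-R_r)\omega_r^\times .
\end{gathered}
\end{equation}
By \emph{braking} we mean the input with $T=T_0$, with $\tau=-\tau_0\omega/\|\omega\|$ until $\omega=0$, and with $\tau=0$ afterwards. It lowers $\|\omega\|_{I_b}$ at a rate of at least $\tau_0/\sqrt{\lambda_{\max}(I_b)}$ until the rotation stops.

\begin{lem}\label{lem_steer}
Under Assumption~\ref{as_ref}, the following hold uniformly in the initial time $t$.
\begin{enumerate}
\item If $\|\tilde x(t)\|$ is small enough, some input gives $\|\tilde x\|+\|u-u_r\|\le C\|\tilde x(t)\|$ on $[t,t+2]$, and $\tilde x=0$, $u=u_r$ afterwards.
\item For each $M$ there is $\theta_M\ge1$ such that, if $w(t)\le M$ and $\nu\in\R^6$ satisfies $\|\nu\|\le M$, some input gives $R=R_r$, $\omega=\omega_r$ and $\zeta=e^{A\theta_M}(\zeta(t)+\nu)$ at time $t+\theta_M$.
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{apx_steer}.
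\end{proof}

\begin{thm}\label{thm_suf}
Consider MPC of \eqref{eqn_model} with the cost \eqref{eqn_cost} and any $h>0$. Let Assumption~\ref{as_ref} hold and let $\sigma_p$ be a saturation.
\begin{enumerate}
\item Suppose that $\sigma_v$ is a saturation or that $D\succ0$. Then there is $H^*$ such that, for each $H\ge H^*$, the closed loop is UGAS and LES for all sufficiently small $\Delta>0$.
\item Suppose that $D\succ0$ and $\sigma_v$ is linear. Then, for each $\Delta>0$, the closed loop is UGAS and LES for all sufficiently large $H$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\bar w=\sup_t\|\omega_r\|_{I_b}$ and $\Psi_v=\Psi_1^{\sigma_v}(\tilde v)$. By \eqref{eqn_rot}, every solution satisfies
\begin{equation}\label{eqn_w}
w(t')\le w(t)+C(1+t'-t),\qquad t'\ge t.
\end{equation}
Braking for a sufficiently long fixed time $\theta_0\ge1$ gives $w(t+\theta_0)\le\max\{w(t)-1,\bar w\}$, and hence
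\begin{equation}\label{eqn_brake}
w(t+\theta_0)^2\le w(t)^2-w(t)+C .
\end{equation}
The attitude and input terms of \eqref{eqn_cost} are bounded.

\emph{Item 1.} We apply Theorem~\ref{thm_nest} with $n=1$, base state $(v,R,\omega)$, $z_1=\tilde p$, $\Delta_1=\Delta$ and $m=1+w$. The costs $\ell_0$ and $L_0$ are those of \eqref{eqn_cost} without the position term.

The vector $\mu$ is bounded, and $\|\mu\|\le C\sqrt{\ell_0}$. Together with \eqref{eqn_zeta}, \eqref{eqn_rot} and Lemma~\ref{lem_psi}, this gives $|\dot L_0|\le C\ell_0$ and item 2 of Assumption~\ref{as_casc}. Item 3 follows from the first part of Lemma~\ref{lem_steer}. In view of \eqref{eqn_w}, it remains to verify Assumption~\ref{as_desc} for the base.

Every solution satisfies
\[
\dot\Psi_v=\sum_a\sigma_v(\tilde v_a)(-d_a\tilde v_a+\mu_a)\le C .
\]
This is immediate if $\sigma_v$ is bounded. If $D\succ0$, it holds because each summand is negative for large $|\tilde v_a|$. With \eqref{eqn_w}, it follows that $\ell_0(t')\le L_0(t)+Cm(t)$ on intervals of bounded length, for every input.

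By \eqref{eqn_brake}, braking changes $L_0$ by at most $C-q_\omega w$. This is at most $-cm$ if $w\ge M$, for a suitable $M\ge1$. Choose $r$ so that $w<M$ and $L_0>r$ force $|\tilde v_a|\ge2$ for some $a$. In that case, use Lemma~\ref{lem_steer} with $\nu=(0,-\operatorname{sign}(\tilde v_a)e_a)$. The rotational errors vanish at the end, and $e^{-D\theta_M}$ increases the modulus of no velocity component. Thus $L_0$ drops by at least $\sigma_v(1)\ge cm$.

Finally, let $L_0\le r$. The base does not depend on $\tilde p$, so we may take $\tilde p=0$, and then $\tilde x$ is bounded. For small $\tilde x$, the first part of Lemma~\ref{lem_steer} gives total cost at most $CL_0$. Otherwise $L_0\ge c$, and the second part with $\nu=-\zeta$, followed by $u_r$, gives total cost at most $C$. This verifies Assumption~\ref{as_desc}.

\emph{Item 2.} We apply Theorem~\ref{thm_nest} with $n=0$, the whole system as base, and $m=1+\|\tilde v\|+w$. Constants may now depend on $\Delta$. The derivative of the position term has modulus at most $C\min\{\|\tilde v\|,L\}$, and $\|\tilde v(t')\|\le\|\tilde v(t)\|+C(t'-t)$. Hence the bounds on $|\dot L|$, $m(t')$ and $\ell(t')$ hold as before. Lemma~\ref{lem_steer} again gives item 3 of Assumption~\ref{as_casc}, and $V_s\le CL$ on each sublevel set of $L$.

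During braking, $\|\tilde v(t+\theta_0)\|\le e^{-\theta_0\min_ad_a}\|\tilde v(t)\|+C$. Thus $L$ changes by at most
\[
C(1+\|\tilde v\|)-c\|\tilde v\|^2-q_\omega w,
\]
which is at most $-cm$ if $m\ge M$, for a suitable $M$. Choose $r$ so that $m<M$ and $L>r$ force $|\tilde p_a|\ge2\Delta$ for some $a$. Then Lemma~\ref{lem_steer} with $\nu=(-\Delta\operatorname{sign}(\tilde p_a)e_a,-\tilde v)$ lowers $L$ by at least $\sigma_p(1)\Delta^2\ge cm$.
\end{proof}

\subsection{Necessity of Saturated Penalties}
A vehicle spinning fast and upside down cannot turn over within one horizon. Slowing the spin requires torque, torque requires thrust, and the thrust points downward. A steep translational penalty therefore makes the optimizer postpone the recovery at every sampling instant.

\begin{assum}\label{as_flat}
The functions $p_r$ and $v_r$ are bounded, and $I_b=\diag(\iota_1,\iota_2,\iota_3)$ with $\iota_3>\max\{\iota_1,\iota_2\}$.
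\end{assum}

The inertia condition is typical of flat airframes, and it holds for the vehicle simulated in \cite{yang}.

\begin{thm}\label{thm_nec}
Let Assumptions~\ref{as_ref} and~\ref{as_flat} hold. For every $H>h>0$ there is a finite $\Lambda^*$, independent of $\Delta$, with the following property. Suppose that $\Delta\sup\sigma_p>\Lambda^*$, or that $d_3=0$ and $\sup\sigma_v>\Lambda^*$. Then there is a nonempty open set of initial states from which every closed-loop solution has $u(t)=0$ for almost all $t\ge t_0$, and $p_3(t)\to\infty$.
\end{thm}

\begin{proof}
Shift time so that the current sampling instant is $0$. All constants below are independent of that instant and of $\Delta$, but may depend on $H$. Put $\mathbf n=-Re_3$ and $\bar d=\max_ad_a$.

\emph{Step 1: the thrust points downward throughout the horizon.} Define $\Pi=RI_b\omega$ and $\chi\ge0$ by
\[
\chi^2=\iota_3\|\omega\|_{I_b}^2-\|I_b\omega\|^2=\sum_{a=1,2}\iota_a(\iota_3-\iota_a)\omega_a^2 .
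\]
Then $\dot\Pi=R\tau$ and $\frac{d}{dt}\chi^2=2\sum_{a=1,2}(\iota_3-\iota_a)\omega_a\tau_a\le C\chi$. For $\Omega>0$, consider the conditions
\begin{equation}\label{eqn_spin}
\chi<1,\qquad\|\Pi+\Omega e_3\|<1,\qquad\omega_3>0 .
\end{equation}
They define a bounded open set containing $R=\diag(1,-1,-1)$, $\omega=(\Omega/\iota_3)e_3$. From this set, every input keeps $\chi$ and $\|\Pi+\Omega e_3\|$ bounded on $[0,H]$, independently of $\Omega$. Hence $\|\iota_3\omega_3\mathbf n-\Omega e_3\|\le C$. For $\Omega>C$, the component $\omega_3$ cannot vanish, and $\|\mathbf n-e_3\|\le2C/\Omega$. Fix $\Omega$ so large that
\begin{equation}\label{eqn_tilt}
\|\mathbf n-e_3\|\le\tfrac14e^{-\bar dH}\quad\text{on }[0,H]\text{ for every input.}
\end{equation}
Under zero torque, $\chi$ and $\Pi$ are constant, so \eqref{eqn_spin} is preserved.

Let $\mathcal O$ be the set of states satisfying \eqref{eqn_spin} and
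\[
|p_a|<p_3,\quad |v_a|<v_3\quad(a=1,2),\qquad d_3v_3<g,\qquad \Delta\sigma_p(p_3/\Delta)+\sigma_v(v_3)>\Lambda^* .
\]
This set is open, and it is nonempty under either hypothesis of the theorem. With $u=0$, the velocity $v_3$ increases while $d_3v_3<g$ persists, and $|v_1|,|v_2|$ do not increase. Thus $\mathcal O$ is forward invariant for $u=0$, and $p_3\to\infty$. It suffices to show that, for large $\Lambda^*$, every optimal plan from $\mathcal O$ vanishes almost everywhere on $[0,h]$.

\emph{Step 2: the dominant part of the cost.} Let $(p^0,v^0)$ be the motion with $u=0$ from a state in $\mathcal O$. Set
\[
\alpha_a(t)=\Delta\sigma_p(p_a^0(t)/\Delta),\qquad \beta_a(t)=\sigma_v(v_a^0(t)),\qquad \Lambda=\int_0^H(\alpha_3+\beta_3)\,dt\ge H\Lambda^* .
\]
The functions $\alpha_3$ and $\beta_3$ are nondecreasing, with $|\alpha_a|\le\alpha_3$ and $|\beta_a|\le\beta_3$. Since $v(t)-v^0(t)=\int_0^te^{-D(t-s)}T(s)\mathbf n(s)\,ds$, we can write
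\begin{equation}\label{eqn_split}
J_H(u)=\int_0^HT(s)\,k(s)\T\mathbf n(s)\,ds+\bar J(u),
\end{equation}
where
\begin{align*}
k_a(s)&=\int_s^H\Big(\alpha_a(t)\int_0^{t-s}e^{-d_a\rho}d\rho+\beta_a(t)e^{-d_a(t-s)}\Big)dt,\\
\bar J(u)&=\int_0^H\big(\ell-\alpha\T(p-p^0)-\beta\T(v-v^0)\big)\,dt .
\end{align*}

On $[0,H]$, the quantities $p-p^0$, $v-v^0$, $p_r$, $v_r$ and $\omega$ are bounded, uniformly over $\mathcal O$, $\Lambda^*$ and the input. The Lipschitz constant of $\Delta\sigma_p(\cdot/\Delta)$ does not depend on $\Delta$. Hence the integrand of $\bar J$ is uniformly Lipschitz in the state and input on this region. By Gronwall's inequality, any two inputs $u,\hat u$ from the same initial state satisfy
\begin{equation}\label{eqn_lip}
|\bar J(u)-\bar J(\hat u)|+\max_{[0,H]}\|\mathbf n-\hat{\mathbf n}\|\le C\int_0^H\|u-\hat u\|\,ds .
\end{equation}

Comparing the kernels gives $|k_a|\le e^{\bar dH}k_3$, so \eqref{eqn_tilt} yields $k\T\mathbf n\ge k_3/2$. Restrict the integral defining $k_3(s)$ to $[(s+H)/2,H]$. By monotonicity, this interval carries at least the fraction $(H-s)/(2H)$ of $\Lambda$. Therefore
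\begin{equation}\label{eqn_k}
k(s)\T\mathbf n(s)\ge c\Lambda(H-s)^2,\qquad\|k(s)\|\le C\Lambda .
\end{equation}

\emph{Step 3: optimal plans start with the rotors off.} Let $u$ be optimal. Comparison with the zero input, using \eqref{eqn_split}--\eqref{eqn_k}, gives $\Lambda\int_0^H(H-s)^2T\,ds\le C$. As $T$ is bounded, splitting the interval at $H-\Lambda^{-1/3}$ gives $\int_0^HT\,ds\le C\Lambda^{-1/3}$ for large $\Lambda$.

Now let $\hat u$ equal $0$ on $[0,h]$ and $u$ afterwards. Since $\|u\|\le CT$, we have $\int_0^H\|u-\hat u\|\,ds\le C\int_0^hT\,ds$. Using \eqref{eqn_split}--\eqref{eqn_k} again,
\[
0\ge J_H(u)-J_H(\hat u)\ge\Big(c\Lambda(H-h)^2-C\Lambda\int_h^HT\,ds-C\Big)\int_0^hT\,ds .
\]
The bracket is at least $c\Lambda-C\Lambda^{2/3}-C$, which is positive if $\Lambda^*$ is large. Hence $T=0$, and so $u=0$, almost everywhere on $[0,h]$.
\end{proof}

We can now solve Problem~\ref{prob}.

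\begin{thm}\label{thm_main}
Consider MPC of \eqref{eqn_model} with the cost \eqref{eqn_cost} and any $h>0$. Let Assumptions~\ref{as_ref} and~\ref{as_flat} hold, and let $D=0$ or $D\succ0$. The following are equivalent:
\begin{enumerate}
\item for some $H>h$ and $\Delta>0$, every closed-loop solution satisfies $\tilde x(t)\to0$;
\item $\sigma_p$ is a saturation and, if $D=0$, so is $\sigma_v$;
\item for every sufficiently large $H$ there is $\Delta^*>0$ such that the closed loop is UGAS and LES for all $\Delta\in(0,\Delta^*]$.
\end{enumerate}
\end{thm}
\begin{proof}
If item 2 fails, Theorem~\ref{thm_nec} applies for all $H$ and $\Delta$, so item 1 fails. Item 2 implies item 3 by Theorem~\ref{thm_suf}, and item 3 implies item 1.
\end{proof}

\begin{rem}
The restriction on $\Delta$ in item 3 cannot be dropped: by Theorem~\ref{thm_nec}, large levels fail at any fixed horizon. Also, UGAS does not conflict with the topological obstruction of \cite{bhat}, which concerns continuous feedback. Here minimizers need not be unique, and any of them may be selected.
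\end{rem}

\section{Conclusions}
For the costs \eqref{eqn_cost} and under the assumptions of Theorem~\ref{thm_main}, fixed-horizon MPC without terminal conditions can track globally exactly when the position penalty has bounded slope and, in the absence of drag, so does the velocity penalty. The sufficiency proof rests on a nested saturation theorem that applies beyond aerial vehicles.

The results have several limitations. Unlike the scheme of \cite{yang}, the quadrotor controller solves a nonconvex problem globally, over measurable inputs. The horizon and the level are shown to exist, but are not estimated numerically. The falling solutions start at a large spin and a large translational error, and they use the absence of rotational damping in \eqref{eqn_model}. Zero-order-hold inputs, local solvers and state constraints are not covered.

\appendices
\section{Proof of Lemma~\ref{lem_psi}}\label{apx_psi}
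By scaling, take $\Delta=1$. Let $K$ be the Lipschitz constant of $\sigma$. If $\sigma(1)=0$, concavity and monotonicity would give $\sigma\equiv0$. Hence $\sigma(1)>0$, and $\sigma(1)\min\{s,1\}\le\sigma(s)\le Ks$ for $s\ge0$. Integration gives the bounds on $\Psi$, the lower one from the largest component of $z$. Next, $\sigma(s)^2=2\int_0^s\sigma\sigma'\le2K\int_0^s\sigma$, and concavity gives $s\sigma(s)\le2\int_0^s\sigma$. This proves item 1. Item 2 follows from $\sigma\ge\sigma(1)$ on $[1,\infty)$, and item 3 is immediate.

\section{Proof of Lemma~\ref{lem_exc}}\label{apx_exc}
Starting from $y\in G$, apply item 2 of Assumption~\ref{as_desc} repeatedly until $L\le r$. This gives $N\ge0$ maneuvers. Maneuver $j\in\{0,\dots,N-1\}$ occupies $[a_j,a_{j+1}]$, with $a_0=0$. It starts at a point where $m=m_j$, and it lowers $L$ by $\gamma_j\ge c_0m_j\ge c_0$. Thus $N\le L(y)/c_0$. Each maneuver costs at most $C(1+L(y))$, and the infimum of the cost after $a_N$ is at most $C_0\min\{r,L(y)\}$. This proves item 1.

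During maneuver $j$ we have $\ell\le L(y)-\sum_{i<j}\gamma_i+C_0m_j$. Integration over $[0,s]$ gives
\begin{equation}\label{eqn_sum}
sE_s(y)\le C_0r+\sum_{j<N,\ a_j<s}X_j,\qquad X_j=C_0\theta m_j-\gamma_j(s-a_{j+1})_+ .
\end{equation}
Set
\[
K=C_0\theta/c_0,\qquad K_1=K+\theta+1,\qquad K_2=(K_1+1)K,\qquad s_0=4(K_2+\theta),
\]
and let $s\ge s_0$. Note that $X_j\le\gamma_j(K-(s-a_{j+1})_+)$. Call an index in the sum \emph{late} if $a_{j+1}>s-K$, and \emph{early} if $a_{j+1}\le s/2$. Only late terms can be positive, and there are at most $K_1$ of them.

Suppose that a late index exists, and let $i$ be the largest index with $a_{i+1}\le s-K_2$. Maneuver $i+1$ exists, so $a_{i+1}>s-K_2-\theta\ge3s/4$. Thus $i$ is neither early nor late, and $X_i\le-K_1K\gamma_i\le-K_1C_0\theta m_i$. Every late $j$ satisfies $0<j-i\le K_2+2\theta$, so $X_j\le C_0\theta m_i+C$. Hence $X_i$ and the late terms add up to at most $C$.

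Every early term satisfies $X_j\le-\gamma_js/4$. If all $N$ maneuvers are early, their gains $\gamma_j$ add up to at least $(L(y)-r)_+$. Otherwise at least $s/(4\theta)$ maneuvers are early, including the first, and their gains add up to at least $c_0\max\{m(y),s/(4\theta)\}$. Substitution in \eqref{eqn_sum} proves item 3.

For $s\ge s_0$, item 2 follows from item 3. For $s<s_0$, the sum in \eqref{eqn_sum} has at most $s_0+1$ terms, each at most $Cm(y)$, which gives item 2 again.

\section{Proof of Theorem~\ref{thm_dec}}\label{apx_dec}
Let $S(s)$ be the cost of the last $s$ units of time of the plan, so that $S'(s)\ge L(y_s)$ almost everywhere. Define
\[
P=S(H)-S(H-h),\qquad\delta=V_H(y_{H-h})-S(H-h).
\]
Thus $P$ is the cost paid in the first period, and $\delta$ is the cost of extending the horizon. As in \cite{grune,reble}, we compare with inputs that follow the plan up to $y_s$ and then continue freely. Starting from $y_H$ and from $y_{H-h}$, respectively, this gives
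\begin{align}
S(s)&\le V_s(y_s)+\xi&&(0<s\le H),\label{eqn_dp1}\\
S(s)+\delta&\le V_{s+h}(y_s)&&(0\le s\le H-h).\label{eqn_dp2}
\end{align}
Moreover, $V_H(y_{H-h})-V_H(y_H)\le\delta-P+\xi$. By \eqref{eqn_plan}, $L(y_H)\le(C_0+1/h)P$, so Lemma~\ref{lem_exc} gives $\min\{1,V_H(y_H)\}\le C\min\{1,P\}$. It therefore suffices to prove
\begin{equation}\label{eqn_goal}
\delta\le P-\min\{h,P/2\}+\xi .
\end{equation}

\emph{Step 1: the extension costs at most the average plus a constant.} Let $b(s)=(S(s)+\delta)/(s+h)$. By \eqref{eqn_dp2}, almost everywhere on $[0,H-h]$,
\[
-b'(s)=\frac{b(s)-S'(s)}{s+h}\le\frac{E_{s+h}(y_s)}{s+h}.
\]
Let $m_*=\sup_{s\le s_0}m(y_s)$, which is finite by \eqref{eqn_plan}. Take $s_1>s_0$ and $H\ge s_1+h$. Item 3 of Lemma~\ref{lem_exc} and $m\le C_0(1+L)$ give $E_{s+h}\le C-cm$ for $s\ge s_0$. For these $s$, \eqref{eqn_plan} gives $m(y_s)\ge m_*/C_0-s^3$. Consequently, with constants independent of $s_1$,
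\[
E_{s+h}(y_s)\le\begin{cases}Cm_*/(s+h),&0\le s\le s_0,\\ C(1+s_1^3)-cm_*,&s_0\le s\le s_1,\\ C/(s+h),&s_1\le s\le H-h.\end{cases}
\]
Integration yields
\[
b(0)-b(H-h)\le\frac{C(m_*+1)}{h}+\big(C(1+s_1^3)-cm_*\big)\ln\frac{s_1+h}{s_0+h}.
\]
Fix $s_1$ so large that the total coefficient of $m_*$ is nonpositive. Then $b(0)\le b(H-h)+C_*$, where $C_*>0$ depends neither on $H$ nor on the plan. Write $a(s)=S(s)/s$. Since $b(0)=\delta/h$ and $H\ge2h$, rearranging gives
\begin{equation}\label{eqn_delta}
\delta\le h\,a(H-h)+2hC_* .
\end{equation}

\emph{Step 2: large errors.} By item 3 of Lemma~\ref{lem_exc}, we can fix $r_1$ and take $H^*$ so large that $E_s\le-(2C_*+1)$ whenever $L\ge r_1$ and $s\ge H^*-h$. Suppose that $L(y_s)\ge r_1$ for all $s\in[H-h,H]$. By \eqref{eqn_dp1}, almost everywhere on this interval,
\[
a'(s)=\frac{S'(s)-a(s)}{s}\ge\frac{2C_*+1}{s}-\frac{\xi}{s^2}.
\]
Therefore
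\[
P=h\,a(H-h)+H\big(a(H)-a(H-h)\big)\ge h\,a(H-h)+h(2C_*+1)-\xi .
\]
With \eqref{eqn_delta}, this gives $\delta\le P-h+\xi$.

\emph{Step 3: bounded errors.} Otherwise, the minimum of $L(y_s)$ on $[H-h,H]$ is at most $\min\{r_1,P/h\}$, and the standard argument of \cite{grimm} applies. Using \eqref{eqn_dp1} and item 1 of Lemma~\ref{lem_exc} at a minimizing point, we get
\[
S(H-h)\le C(1+r_1)\min\{r_1,P/h\}+\xi .
\]
Some $s\in[0,H-h]$ satisfies $L(y_s)\le S(H-h)/(H-h)$, which is at most $1$ if $H^*$ is large. By \eqref{eqn_dp2}, $\delta\le CL(y_s)\le C(P+\xi)/(H-h)$. This is at most $P/2+\xi$ if $H^*$ is large. Hence \eqref{eqn_goal} holds in both cases.

\section{Proof of Theorem~\ref{thm_nest}}\label{apx_nest}
Let $J^j$ and $V^j$ denote the cost and the value function for $\ell_j$. By \eqref{eqn_levels}, $1=\Delta_0\ge\Delta_1\ge\dots\ge\Delta_n$. In Steps 1--3, all constants are independent of $H$ and of the levels.

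\emph{Step 1: bounds along arbitrary solutions.} Let $i<j$. By Lemma~\ref{lem_psi}, the product $\|\nabla\Psi_j\|\,\|z_i\|$ is at most $C(\Psi_j+\Psi_i)$ if $\|z_i\|\le\Delta_i$. Otherwise it is at most $C\Delta_j\|z_i\|\le C\Psi_i$. Also, $\|\nabla\Psi_j\|(\sqrt{\ell_0}+\ell_0)\le C(\Psi_j+\ell_0)$. Assumption~\ref{as_casc} therefore gives $|\dot L_j|\le C\ell_j$ for all $j$. For $H\ge1$ it follows that, for some $C_1\ge1$,
\begin{equation}\label{eqn_sup}
\dot L_j\le C(1+L_j),\qquad\max_{[t,t+H]}L_j\le C_1J_H^j .
\end{equation}

\emph{Step 2: each rescaled layer satisfies Assumption~\ref{as_desc}.} Fix $j\ge1$ and consider the system with state $(x,z_1,\dots,z_j)$. Let
\[
G_j=\{L_{j-1}\le\rho\Delta_{j-1}^2\},\qquad m=1+L_{j-1}/\Delta_j^2 .
\]
By Lemma~\ref{lem_psi}, the constant $\rho\in(0,1]$ can be chosen so that on $G_j$ we have $\|z_i\|\le\Delta_i$ for $i<j$, and
\[
L_0+\sum_{i<j}\|z_i\|^2\le CL_{j-1}\le\rho_0/2 .
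\]
Take $\varepsilon$ so small that $4\dim(z)\Delta_1^2\le\rho_0/2$.

Consider a point of $G_j$ at time $t$, and a vector $\nu$ with components of modulus at most $2\Delta_j$. Apply item 3 of Assumption~\ref{as_casc} to the state $(x,z_1,\dots,z_{j-1},-\nu,0,\dots,0)$. The equations for $x,z_1,\dots,z_j$ are invariant under translations of $z_j$. From the actual state, the same input therefore gives
\begin{equation}\label{eqn_shift}
\ell_{j-1}+\|z_j-z_j(t)-\nu\|^2\le C\big(L_{j-1}(t)+\|\nu\|^2\big)\quad\text{on }[t,t+\theta],
\end{equation}
and the left side vanishes afterwards. Since $\|\nabla\Psi_j\|\le C\Delta_j$, this maneuver keeps $\ell_j\le L_j(t)+C\Delta_j^2m(t)$. It ends in $G_j$ with $m=1$.

If some component of $z_j(t)$ has modulus at least $2\Delta_j$, let $\nu$ move it by $\Delta_j$ towards zero. Then $L_j/\Delta_j^2$ drops by at least $m-1+\sigma_j(1)\ge cm$. Otherwise take $\nu=-z_j(t)$. Then $L_j$ drops to zero, and \eqref{eqn_shift} gives $V_s^j\le CL_j$ for all $s$.

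Let $r=\sigma_j(1)/2$. The second case applies whenever $L_j/\Delta_j^2\le r$. If it applies with $L_j/\Delta_j^2>r$, the drop in $L_j/\Delta_j^2$ is at least $\max\{r,m-1\}\ge cm$. Hence the costs $\ell_j/\Delta_j^2$ and $L_j/\Delta_j^2$ satisfy Assumption~\ref{as_desc} on $G_j$.

\emph{Step 3: nearly optimal plans satisfy \eqref{eqn_plan}.} Consider a $\xi$-plan for $\ell_j$ that stays in $G_j$, with $\xi\le\Delta_j^2$. Let $Y(s)$ be the integral of $\ell_{j-1}/\Delta_j^2$ over its last $s$ units of time, and let $\psi$ be the value of $\Psi_j/\Delta_j^2$ at $y_s$. The maneuver \eqref{eqn_shift} with $\nu=0$ gives
\[
V_s^j(y_s)/\Delta_j^2\le s\psi+Cm(y_s).
\]
On $G_j$ the function $\ell_0$ is bounded, so $\|\dot z_j\|^2\le C\ell_{j-1}$. By the Cauchy--Schwarz inequality, $\Psi_j/\Delta_j^2\ge\psi-C\sqrt{sY(s)}$ on the rest of the plan. Now \eqref{eqn_dp1} gives
\[
Y(s)\le Cm(y_s)+1+Cs^{3/2}\sqrt{Y(s)},\qquad\text{so}\qquad Y(s)\le C\big(m(y_s)+s^3\big).
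\]
By Step 1, $m(y_{s'})\le m(y_s)+CY(s)$ for $s'\le s$. This proves \eqref{eqn_plan} for the rescaled layer. For $j=0$, let $G_0$ be the set of all pairs. In that case \eqref{eqn_plan} holds for every plan by item 1 of Assumption~\ref{as_casc}.

Theorem~\ref{thm_dec} thus provides one pair $H^*,\lambda$ that serves all $n+1$ layers, for all the levels under consideration.

\emph{Step 4: the closed loop.} Fix $H\ge H^*$. By item 2 of Assumption~\ref{as_casc} and item 3 of Lemma~\ref{lem_psi}, the values of $J_H^n-J_H^j$ for any two inputs differ by at most $\xi_j:=C_H\Delta_{j+1}$, where $j<n$. The constant $C_H$ is independent of the initial point and of the levels. Hence an optimal plan for $\ell_n$ is a $\xi_j$-plan for $\ell_j$. Put $\xi_n=0$ and $\kappa_j=\rho\Delta_j^2/(2C_1)$. Decrease $\varepsilon$ so that \eqref{eqn_levels} implies $\xi_j\le\lambda\kappa_j/4$ for all $j$.

Let $W_k^j$ be the value of $V_H^j$ at time $t_k$ along a closed-loop solution. If $W_k^{j-1}\le\kappa_{j-1}$, the selected plan has $J_H^{j-1}\le2\kappa_{j-1}$, so it stays in $G_j$ by \eqref{eqn_sup}. Theorem~\ref{thm_dec} then gives
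\begin{equation}\label{eqn_layer}
W_{k+1}^j\le W_k^j-\lambda\min\{\Delta_j^2,W_k^j\}+2\xi_j .
\end{equation}
For $j=0$, this inequality holds at every step. While it holds, $W^j$ drops by at least $\lambda\kappa_j/2$ per step until $W^j\le\kappa_j$, and this bound then persists. Thus the layers $0,1,\dots,n$ meet their bounds in turn.

By \eqref{eqn_sup} and $\ell_n\le L_n+C$, the quantities $L_n$ and $W^j$ are bounded on bounded time intervals in terms of $L_n(t_0)$. By induction on $j$, the time at which all the bounds hold is therefore bounded in terms of $L_n(t_0)$, and so is $L_n$ up to that time. From then on, \eqref{eqn_layer} and \eqref{eqn_sup} give
\[
W_{k+1}^n\le(1-\lambda)W_k^n,\qquad L_n\le C_1W_k^n\ \text{ on }[t_k,t_{k+1}].
\]
This proves uniform boundedness and uniform global attractivity.

Finally, if $L_n(t_0)$ is small, the initial point lies in $G_n$, and $W_0^j\le W_0^n\le CL_n(t_0)\le\kappa_n\le\kappa_j$ for all $j$. The geometric decay then starts at $t_0$. This gives LES, hence uniform stability, and UGAS follows.

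\section{Proof of Lemma~\ref{lem_steer}}\label{apx_steer}
We prescribe motions and recover the inputs from them, as in flatness-based planning \cite{mellinger}. Let $R=R_rQ$, where $Q$ is a curve in $\SO(3)$ with Lipschitz derivative. Then $\omega=Q\T\omega_r+\mathrm{vec}(Q\T\dot Q)$ and $\tau=I_b\dot\omega+\omega\times I_b\omega$. The functions $\omega_r$ and $\dot\omega_r$ are bounded. Hence, if $Q-I_3$, $\dot Q$ and $\ddot Q$ have norm at most $\eta\le1$, then $\|\tilde\omega\|+\|\tau-\tau_r\|\le C\eta$. If also $|T-T_r|\le C\eta$ and $\eta$ is small, the input lies in $U$ by Assumption~\ref{as_ref}.

\emph{A translational step.} Suppose that $R=R_r$ and $\omega=\omega_r$ at time $t$. Let $\phi(s)=s^2(1-s)^2$ and, for $\nu\in\R^6$, define
\[
W=\int_0^1T_r(t+s)\phi(s)\,e^{A(1-s)}BB\T e^{A\T(1-s)}ds,\qquad a(t+s)=\phi(s)B\T e^{A\T(1-s)}W^{-1}\nu .
\]
Since $T_r\ge\epsilon_r$ and $(A,B)$ is controllable, $W^{-1}$ is bounded uniformly in $t$. Let $Q$ be the smallest rotation taking $e_3$ to the direction of $e_3-R_r\T a$, which depends smoothly on $R_r\T a$ near zero. Let $T=T_r\|e_3-R_r\T a\|$.

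Then $\mu=T_ra$ in \eqref{eqn_zeta}, so $\zeta(t+1)=e^A\zeta(t)+\nu$. As $a$ and $\dot a$ vanish at both ends, $R=R_r$ and $\omega=\omega_r$ there. The estimate above holds with $\eta=C\|\nu\|$. Thus the step is admissible for $\|\nu\|\le\epsilon_1$, for some fixed $\epsilon_1>0$.

\emph{Item 1.} On $[t,t+1]$, take $T=T_r$ and $Q=\exp(q^\times)$. Here $q$ is the cubic polynomial that matches the initial attitude and angular velocity and vanishes, with its derivative, at $t+1$. Its coefficients are bounded by $C\|\tilde x(t)\|$, and hence so are $\tilde x$ and $u-u_r$. Then take one translational step with $\nu=-e^A\zeta(t+1)$, and apply $u_r$ afterwards.

\emph{Item 2.} The function $\zeta(t')-e^{A(t'-t)}(\zeta(t)+\nu)$ also solves \eqref{eqn_zeta}, with initial value $-\nu$, and the rotational equations do not involve $\zeta$. It therefore suffices to steer every state with $w\le M$ and $\|\zeta\|\le M$ to $\tilde x=0$ in a time depending only on $M$.

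Braking stops the rotation in bounded time. The rotational equations are invariant under reversal of time and of $\omega$. Hence every pair $(R_r(t'),\omega_r(t'))$ can be reached in bounded time from some attitude at rest. Any two attitudes at rest can be joined in a fixed time, with $\|\tau\|\le\tau_0$, by a slow rotation about a fixed axis. Since the body can also wait at rest, we obtain $(R,\omega)=(R_r,\omega_r)$ after a fixed time depending only on $M$. At that time, $\zeta$ is bounded in terms of $M$.

As $\|e^{-D}\tilde v\|\le\|\tilde v\|$, a bounded number of translational steps brings $\tilde v$ to zero. The matrix $e^A$ fixes every vector $(\tilde p,0)$, so a bounded number of further steps brings $\tilde p$ to zero. The input $u_r$ then keeps $\tilde x=0$ until the common final time $t+\theta_M$.

\end{document}
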